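# Asymptotic Equivalence for Piecewise Locally Stationary Time Series with Jumps and Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter curves of a non-stationary time series can drift, bend and break. In parametric models, estimators of a bend (kink) and of a break (jump) have different limit laws. We identify the statistical experiment behind such results, with no parametric assumption on the curves or on the spectrum. A Gaussian piecewise locally stationary series is asymptotically equivalent, in Le Cam's sense, to its log-spectrum in white noise together with one independent sample for each jump that is not very small. The law of that sample involves only the jump location and the ratio of the two adjacent spectra. Kinks require no additional term. For $m$ separated jumps of size at most $\delta$, white noise alone is equivalent to the series if and only if $m\delta^2\log(e+1/\delta)\to0$. The Le Cam distance tends to its maximal value when this quantity diverges. The proofs rest on a new coupling of lagged products with Gaussian noise.

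## 1. Introduction

Long records rarely have constant dynamics. Local stationarity (Dahlhaus, 1997) describes slow variation, change-point models describe sudden variation, and piecewise locally stationary models allow both (Adak, 1998; Casini and Perron, 2024). Ng et al. (2026) distinguished two kinds of sudden variation. At a *jump* a parameter curve is discontinuous, while at a *kink* only its slope is. For autoregressions with piecewise polynomial curves and a fixed number of changes, they obtained a normal limit for the kink estimator and a model-dependent random walk limit for the jump estimator.

These results concern two estimators in one parametric family, and they raise a more basic question. Much of the sharp theory of jumps and kinks was built for a signal in Gaussian noise (Ibragimov and Has'minskii, 1981; Goldenshluger et al., 2006). When does that model describe a time series correctly, and what replaces it when it does not? Asymptotic equivalence is the natural criterion, because it covers all estimators, tests and confidence sets at once.

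Equivalence is known for Gaussian regression (Brown and Low, 1996), for smooth models with independent data (Nussbaum, 1996; Grama and Nussbaum, 1998; Brown et al., 2004), and for stationary spectra (Golubev et al., 2010). The closest work is Butucea et al. (2024), who treat locally stationary Gaussian series of length $T$. They approximate the covariance matrices in a linear space of dimension $K$ with $K^{10}\log T/T\to0$, which calls for a very smooth spectrum and does not accommodate jumps or kinks at unknown places. Brownian limits for a single shrinking jump are classical (Picard, 1985; Dachian, 2010), but they are local statements in parametric models.

In this paper we answer the question for Gaussian autoregressions of possibly infinite order. Between jumps the curves need only be Hölder continuous with exponent above $1/2$, so the number of kinks is unrestricted. The number of jumps may grow polynomially. We first find an equivalent experiment for jumps of arbitrary size. We then show that white noise suffices for $m$ jumps of size at most $\delta$ exactly when
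$$m\delta^2\log(e+1/\delta)\to0 .$$
Thus it is not enough that the jumps shrink, or even that their squares have a vanishing sum. Finally, we show that the criterion fails without a spacing condition.

Section 2 fixes the model and recalls Le Cam's distance. Section 3 defines the experiments, Section 4 states the results, and Section 5 discusses their scope. All proofs are in Section 6.

## 2. Backgrounds on Locally Stationary Series and Experiments

### 2.1 Time-varying Autoregressions

For a real power series $g=\sum_{k\ge0}g_kz^k$, write
$$\|g\|=\sum_{k\ge0}(1+k)|g_k|,\qquad |g|^2=2g_0^2+\sum_{k\ge1}g_k^2 .$$
The first norm is submultiplicative, and the second is the Fisher information norm. Fix $\rho>1$ and $M>0$, and let $\mathcal K=\{g:\sum_k\rho^k|g_k|\le M\}$.

A parameter is a curve $\theta:[0,1]\to\mathcal K$, and we put $\theta_t=\theta(t/T)$. With $B$ the backshift operator, the observations satisfy
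$$e^{\theta_t}(B)X_t=\varepsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $X_t=0$ for $t\le0$ and the $\varepsilon_t$ are independent $N(0,1)$. The time-varying spectral density is given by
$$\log f_\theta(u,\lambda)=-\log(2\pi)-2\sum_{k\ge0}\theta(u)_k\cos k\lambda .$$

The tvAR($p$) model is the case $e^{\theta(u)}=(1-\sum_{i\le p}\phi_i(u)z^i)/\sigma(u)$. Suppose that its roots stay outside a fixed disc of radius larger than one, and that $\sigma$ is bounded away from $0$ and $\infty$. Then $\theta(u)\in\mathcal K$ for suitable $\rho$ and $M$, and the change of coordinates is bi-Lipschitz.

### 2.2 Comparison of Experiments

Let TV denote total variation distance, with values in $[0,1]$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the Le Cam distance $\Delta(\mathcal E,\mathcal F;\Theta)$ is the larger of
$$\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KP_\theta,Q_\theta)\quad\text{and}\quad\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(P_\theta,KQ_\theta),$$
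where $K$ ranges over Markov kernels. For any loss with values in $[0,1]$, every risk function in one experiment can be matched in the other up to $\Delta$ (Le Cam and Yang, 2000). Asymptotic equivalence means $\Delta\to0$.

## 3. Experiments for Piecewise Locally Stationary Series

### 3.1 Problem Settings

Let $0=\tau_0<\tau_1<\dots<\tau_{m+1}=T$ be integers such that $\theta$ is continuous on each segment $(\tau_{j-1}/T,\tau_j/T]$, with $0$ included in the first. Denote the one-sided limits at $\tau_j/T$ by $\theta_j^\pm$. The $j$-th jump and its size are
$$g^{(j)}=\theta_j^+-\theta_j^-,\qquad \delta_j=\|g^{(j)}\|>0 .$$
The number, locations and sizes of the jumps are unknown. We write $\mathcal E_T$ for the experiment (2.1).

### 3.2 The White Noise Experiment

In $\mathcal G_T$ one observes
$$dY(u,\lambda)=\log f_\theta(u,\lambda)\,du\,d\lambda+\sqrt{4\pi/T}\,dW(u,\lambda)$$
on $[0,1]\times[-\pi,\pi]$, where $W$ is a Brownian sheet. Its discrete version consists of independent sequences
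$$Y_t=\theta_t+\xi_t,\qquad t=1,\dots,T.\tag{3.1}$$
The coordinates of $\xi_t$ are independent centred normal variables, with variance $1/2$ for $k=0$ and $1$ otherwise.

### 3.3 The Hybrid Experiment

Fix $\alpha\in(1/2,1]$ and set
$$\nu=(2\alpha-1)/100,\qquad \kappa=T^{-1/4-\nu},\qquad \ell=\lceil T^{1/2+5\nu}\rceil .$$
For $0\le\tau\le\ell$, let $J(g,\tau)$ be the law of $(Z_1,\dots,Z_\ell)$, where $Z_t=0$ for $t\le0$ and
$$Z_t=\varepsilon_t\quad(1\le t\le\tau),\qquad e^{g}(B)Z_t=\varepsilon_t\quad(\tau<t\le\ell).$$

Draw $U_1$ uniformly from $\{0,\dots,\ell-1\}$ and, independently, $U_2$ uniformly from $[1,2]$. Cut $\{1,\dots,T\}$ into *cells* after each integer congruent to $U_1$ modulo $\ell$. A cell is a *jump cell* if it contains some $\tau_j$ with $\delta_j>U_2\kappa$. In the hybrid experiment $\mathcal H_T$ one observes:

- $U_1$, $U_2$ and the list of jump cells;
- the white noise (3.1) outside the jump cells;
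- for each jump cell $(t_0,t_0+\ell]\ni\tau_j$, an independent sample from $J(g^{(j)},\tau_j-t_0)$.

The randomization ensures that the list of jump cells reveals essentially nothing that the series itself does not.

## 4. Asymptotic Properties

**Assumption 4.1.**

(a) Within each segment, $\|\theta(u)-\theta(u')\|\le M|u-u'|^\alpha$.

(b) The segment lengths satisfy $\tau_j-\tau_{j-1}\ge T^{1-\nu}$.

Let $\Theta_T$ be the set of such curves. Part (a) allows any number of kinks with bounded slopes, at arbitrary positions. Part (b) concerns jumps only, and is weaker than the spacing of order $T$ in Ng et al. (2026). Throughout, $T$ is sufficiently large, and $c,C>0$ depend only on $(\alpha,\rho,M)$.

The first result identifies the experiment without restricting the jump sizes.

**Theorem 4.1.** $\ \Delta(\mathcal E_T,\mathcal H_T;\Theta_T)\le CT^{-\nu/2}$.

Hence all information about smooth variation and kinks is that of a Gaussian shift. The remainder splits into independent pieces, one for each jump cell. Since $g^{(j)}$ is determined by the ratio of the spectra at $\tau_j$, the dynamics common to the two sides play no part in locating the jump.

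The next result decides when these pieces can also be replaced by white noise. Put
$$V(\theta)=\sum_j\delta_j^2\log(e+1/\delta_j),$$
and let $\Theta_T(m,\delta)\subset\Theta_T$ consist of the curves with at most $m$ jumps, each of size at most $\delta$.

**Theorem 4.2.**

(a) For every $\Theta\subset\Theta_T$,
$$\Delta(\mathcal E_T,\mathcal G_T;\Theta)\le C\sup_{\theta\in\Theta}V(\theta)^{1/2}+CT^{-\nu/2}.$$

(b) Let $1\le m\le T^\nu/4$, $1/T\le\delta\le M$ and $v=m\delta^2\log(e+1/\delta)$. Then
$$\Delta(\mathcal E_T,\mathcal G_T;\Theta_T(m,\delta))\ge\max\{c\min(v,1),\ 1-C/v\}.$$

Consequently, in the range of (b), the two experiments are asymptotically equivalent on $\Theta_T(m,\delta)$ if and only if $v\to0$. Their distance tends to one if $v\to\infty$.

For a bounded number of jumps the criterion is $\delta\to0$, however slowly. For $m\to\infty$ and $\delta^{-2}=m\sqrt{\log m}$, the sum of squared jumps tends to zero, yet the distance tends to one. The lower bound uses only changes of variance, so the criterion also holds within every tvAR($p$) family.

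Some spacing condition is indispensable.

**Theorem 4.3.** Drop Assumption 4.1(b) and allow two jumps of size $\delta\to0$. If $\delta^2\log T\to\infty$, the distance between $\mathcal E_T$ and $\mathcal G_T$ on the resulting class tends to one.

*Remark 1.* For fixed $\delta>0$, no other Gaussian shift experiment can replace $\mathcal G_T$. Two adjacent locations of a variance jump give the binary experiment $\{N(0,1),N(0,e^{-2\delta})\}$, whose log-likelihood ratio is not normal. It therefore has positive distance from the compact set of binary Gaussian shifts with separation in $[0,\infty]$. The condition $\alpha>1/2$ is also needed, because at $\alpha=1/2$ white noise can detect curves that vanish at every $t/T$ (compare Brown and Low, 1996).

*Remark 2.* Suppose that all $\delta_j\ge T^{-1/4}$. The proofs construct the jump cells and estimates $b_j^\pm$ of $\theta_j^\pm$ from the data. Up to $CT^{-\nu/2}$ in total variation, the filtered data $e^{b_j^-}(B)X_t$ on these cells are independent samples from the known one-parameter families $J(b_j^+-b_j^-,\cdot)$. Inverting exact tests in these families gives simultaneous confidence sets for all jumps, uniformly over the unknown curves.

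## 5. Conclusion

A piecewise locally stationary Gaussian series reduces to white noise and finitely many elementary jump experiments. The quantity $m\delta^2\log(e+1/\delta)$ decides whether the latter are needed. Our assumptions are much weaker in time than those of Butucea et al. (2024), and stronger in frequency, where we require analyticity. We have not optimized $\nu$. We also leave open the exact order of the distance between $v$ and $\sqrt v$, and the criterion for jumps with no spacing condition.

## 6. Supplementary Material

We use three standard tools:

- Gaussian polynomials of bounded degree have equivalent $L^q$ norms.
- Martingale differences satisfy $\|\sum D_i\|_{L^8}^2\le C\sum\|D_i\|_{L^8}^2$.
- Gaussian quadratic forms obey the Hanson–Wright inequality.

### 6.1 Two Comparison Lemmas

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is convex, subadditive over products, at least $\mathrm{TV}^2$, and at most the Kullback–Leibler divergence. Call two families $(P_d)$ and $(Q_d)$ *interchangeable with error* $e(d)$ if there are kernels in both directions, not depending on $d$, whose errors in $H^2$ are at most $e(d)$.

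The first lemma is Le Cam's coupling of likelihoods, as used by Nussbaum (1996). The second is a known inequality for Hellinger processes (Jacod and Shiryaev, 2003, Section V.4).

**Lemma 6.1.** Let $\Lambda$ be a finite measure on the product of two Polish sample spaces. Suppose that $P_d$ and $Q_d$ have positive densities $p_d(x)$ and $q_d(y)$ with respect to its marginals. Then they are interchangeable with error $\int(p_d+q_d)\log^2(p_d/q_d)\,d\Lambda$.

*Proof.* Use the conditional laws of $\Lambda$ as kernels. Then $KP_d$ and $Q_d$ are the second marginals of $p_d\Lambda$ and $q_d\Lambda$, and symmetrically in the other direction. Finally, $(\sqrt p-\sqrt q)^2\le(p+q)\log^2(p/q)$. ∎

**Lemma 6.2.** Let $P,Q$ be laws of a finite sequence, and let $h_i$ be the Hellinger distance between their conditional laws of the $i$-th term given the past. Then $\mathrm{TV}(P,Q)^2\le6\,\mathbb E_P\sum_ih_i^2$.

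*Proof.* Let $N_i$ be the square root of the likelihood ratio of $Q$ to $P$ for the first $i$ terms. Given the past, $N_i/N_{i-1}-1$ has mean $-h_i^2/2$ and second moment at most $h_i^2$ under $P$. So the increment of $(N_i-1)^2$ has conditional mean at most $N_{i-1}h_i^2$.

Stop at the first time that $|N_i-1|>1/2$, or at the end. The stopped value $N$ satisfies $\mathbb E(N-1)^2\le\frac32\mathbb E\sum h_i^2$. Also $\mathrm{TV}=\mathbb E(1-N_{\rm last}^2)_+\le2\mathbb E|N-1|$. ∎

### 6.2 A Coupling for Lagged Products

An *array* is a sequence $h=(h_1,\dots,h_n)$ of power series. Put $|h|^2=\sum_t|h_t|^2$, with inner product $\langle\cdot,\cdot\rangle$. For independent $N(0,1)$ variables $(\varepsilon_t)_{t\le n}$, define
$$F(h)=-\sum_{t=1}^n\Big\{h_{t,0}(\varepsilon_t^2-1)+\sum_{k\ge1}h_{t,k}\varepsilon_t\varepsilon_{t-k}\Big\}.$$
Then $\mathbb EF(h)^2=|h|^2$.

Pad $h$ with zeros up to the smallest power of two $N\ge n$. Let $\psi$ range over the orthonormal Haar basis of $\mathbb R^N$, including the constant vector, and let $n_\psi$ be the size of its support. Set
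$$\|h\|_*^2=\sum_\psi n_\psi^{-1}\Big\|\sum_t\psi(t)h_t\Big\|^2 .$$

**Lemma 6.3.** For every $n$, one can couple $(\varepsilon_t)$ with a centred linear Gaussian process $G$ of covariance $\langle\cdot,\cdot\rangle$ so that
$$\|F(h)-G(h)\|_{L^8}\le C\|h\|_*\quad\text{for every array }h .$$

This lemma takes the place of the construction of Komlós et al. (1975). Its proof combines the Stein kernel formula for scores (Ledoux et al., 2015) with a martingale embedding in the spirit of Eldan et al. (2020). The new element is to reveal each scale and lag at its own speed, which makes the errors at different scales nearly orthogonal.

*Proof.* The arrays $\psi z^k$, divided by $\sqrt2$ when $k=0$, form an orthonormal basis. Index it by $a=(\psi,k)$ and put $\omega_a=n_\psi/(1+k)^2$. It suffices to obtain the bound $C(\sum_ah_a^2/\omega_a)^{1/2}$. Coordinates with $k\ge N$ have $\omega_a\le1$, so for them we may take $G$ independent of everything else. From now on $k<N$, and $F$ is a finite random vector.

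*Step 1: construction.* Let $\gamma(x)=\min(x^2,x^{3/4})$ and $\Gamma_s=\mathrm{diag}(\gamma(\omega_as))$. With a Brownian motion $W$ independent of $\varepsilon$, put
$$\zeta_s=\int_0^s\dot\Gamma_r^{1/2}\,dW_r,\qquad \Xi_s=\Gamma_sF+\zeta_s,\qquad \mathcal F_s=\sigma(\Xi_r:r\le s).$$
By sufficiency, $\mu_s=\mathbb E(F\mid\mathcal F_s)$ is a function of $\Xi_s$. Future increments of $\zeta$ are independent of $\mathcal F_s$, so
$$M_s=\mathbb E(F-\zeta_s\mid\mathcal F_s)=(I+\Gamma_s)\mu_s-\Xi_s$$
is a martingale. The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) gives $d\Xi_s=\dot\Gamma_s\mu_s\,ds+\dot\Gamma_s^{1/2}d\widetilde W_s$, with $\widetilde W$ a Brownian motion. Differentiate $(I+\Gamma_s)^{-1}\Xi_s$, which runs from $0$ to $F$. We obtain
$$F=G+\int_0^\infty\dot\Gamma_s(I+\Gamma_s)^{-2}M_s\,ds,\qquad G=\int_0^\infty(I+\Gamma_s)^{-1}\dot\Gamma_s^{1/2}\,d\widetilde W_s .\tag{6.1}$$
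The vector $G$ is standard normal, since $\int_0^\infty\gamma'/(1+\gamma)^2=1$.

*Step 2: size of the martingale.* Write $F(b)=-\frac12(\varepsilon'S_b\varepsilon-\mathrm{tr}\,S_b)$ with $S_b$ symmetric, so that $\frac12\mathrm{tr}(S_bS_{b'})=\langle b,b'\rangle$. For a smooth test function $\Phi$, Gaussian integration by parts in $\varepsilon$ and then in $\zeta_s$ gives
$$\mathbb E[F(b)\Phi(\Xi_s)]=\sum_a\gamma(\omega_as)\,\mathbb E\big[\tfrac12\varepsilon'S_bS_a\varepsilon\;\partial_a\Phi(\Xi_s)\big]=\mathbb E\big[\tfrac12\varepsilon'S_bS_{\zeta_s}\varepsilon\;\Phi(\Xi_s)\big].$$
Thus $\langle b,M_s\rangle$ is a conditional expectation of the cubic Gaussian polynomial
$$\tfrac12\{\varepsilon'S_bS_{\zeta_s}\varepsilon-\mathrm{tr}(S_bS_{\zeta_s})\},$$
whose second moment is at most $\frac12\mathrm{tr}(S_b^2\,\mathbb ES_{\zeta_s}^2)$.

Decompose $S_{\zeta_s}=\sum_k(D_k+D_k')$, where $D_k$ carries the entries $(\zeta_s)_{t,k}$ on its $k$-th subdiagonal. The $D_k$ are independent and centred. Moreover $(D_k+D_k')^2\preceq2D_kD_k'+2D_k'D_k$, and the right side is diagonal. Since $\sum_{j\in\mathbb Z}\gamma(2^jx)/(2^jx)\le C$ for all $x>0$,
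$$\mathbb E(\zeta_s)_{t,k}^2\le\sum_{\psi:\,\psi(t)\ne0}n_\psi^{-1}\gamma\Big(\frac{n_\psi s}{(1+k)^2}\Big)\le\frac{Cs}{(1+k)^2}.$$
Hence $\mathbb ES_{\zeta_s}^2\preceq CsI$, and
$$\|\langle b,M_s\rangle\|_{L^8}\le C|b|\sqrt s .\tag{6.2}$$

*Step 3: summing the scales.* Put $b_s=\dot\Gamma_s(I+\Gamma_s)^{-2}h$. For $i\in\mathbb Z$, let $R_i$ and $\beta_i$ be the integrals of $\langle b_s,M_s\rangle$ and $|b_s|$ over $(2^{i-1},2^i]$. By (6.2) and the martingale property,
$$\|\mathbb E(R_i\mid\mathcal F_{2^{i-j}})\|_{L^8}\le C2^{(i-j)/2}\beta_i,\qquad j\ge0 .$$
Following McLeish (1975), write
$$R_i=\sum_{j\ge0}\{\mathbb E(R_i\mid\mathcal F_{2^{i-j}})-\mathbb E(R_i\mid\mathcal F_{2^{i-j-1}})\}.$$
For fixed $j$ these terms are martingale differences in $i$. Summing first over $i$ and then over $j$ yields
$$\Big\|\sum_iR_i\Big\|_{L^8}^2\le C\sum_i2^i\beta_i^2\le C\int_0^\infty s^2|b_s|^2\,ds=C\sum_a\frac{h_a^2}{\omega_a}\int_0^\infty\frac{x^2\gamma'(x)^2}{(1+\gamma(x))^4}\,dx .$$
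The last integrand is bounded and is $O(x^{-3/2})$ at infinity. By (6.1), $\sum_iR_i=F(h)-G(h)$. ∎

If $h$ equals $\pm g$ on an interval of length $k$ and vanishes elsewhere, then
$$\|h\|_*^2\le C\|g\|^2\log(2k).\tag{6.3}$$
Indeed, at most two Haar vectors of each support size contribute, and each gives at most $\|g\|^2\min(1,k/n_\psi)^2$.

### 6.3 Local Experiments

Let $\mathbf T(h)$ be the lower triangular $n\times n$ matrix with entry $h_{t,k}$ in position $(t,t-k)$. Cauchy–Schwarz with weights $(1+k)^{\pm2}$ gives $\|\mathbf T(h)\|_{\rm op}\le C\max_t\|h_t\|$.

For an array $d$, put $A_d=\mathbf T((e^{d_t})_t)$. Let $P_d$ be the law of $A_d^{-1}(\varepsilon_1,\dots,\varepsilon_n)'$, and let $Q_d$ be the law of $(d_t+\xi_t)_{t\le n}$. Below, $\eta_0$ is a small absolute constant.

**Lemma 6.4.** Suppose that $\|d_t\|,\|d_t'\|\le\eta\le\eta_0$ for all $t$, and put $h=d'-d$. Generate $P_d$ and $Q_d$ from the coupling of Lemma 6.3. Then $L_1=dP_{d'}/dP_d$ and $L_2=dQ_{d'}/dQ_d$ satisfy
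$$\|\log(L_1/L_2)\|_{L^8}\le C\{\eta(1+|h|^2)+\|h\|_*\},\tag{6.4}$$
$$\log\mathbb EL_i^\lambda=\tfrac12(\lambda^2-\lambda)|h|^2+O(\eta|h|^2+\eta^2),\qquad|\lambda|\le30.\tag{6.5}$$

*Proof.* We have $\log L_2=G(h)-|h|^2/2$. With $D=(A_{d'}-A_d)A_d^{-1}$,
$$\log L_1=\log\det(I+D)-\varepsilon'D\varepsilon-\tfrac12\varepsilon'D'D\varepsilon .\tag{6.6}$$
Young's convolution inequality gives $|e^{d_t'}-e^{d_t}-h_t|\le C\eta|h_t|$, and $\|A_d^{-1}-I\|_{\rm op}\le C\eta$. Hence, with $\|\cdot\|_{\rm F}$ the Frobenius norm,
$$\|D\|_{\rm op}\le C\eta,\qquad\|D-\mathbf T(h)\|_{\rm F}\le C\eta|h| .$$
The entries of $h$ missing from $\mathbf T(h)$ satisfy $\sum_t\sum_{k\ge t}h_{t,k}^2\le C\eta^2$.

Since $D$ is triangular, the mean of (6.6) is
$$\sum_t\{\log(1+D_{tt})-D_{tt}\}-\tfrac12\|D\|_{\rm F}^2=-\tfrac12|h|^2+O(\eta|h|^2+\eta^2).$$
Its centred part differs from $F(h)$ by a quadratic polynomial of $L^2$ norm at most $C\eta(1+|h|)$. Lemma 6.3 now gives (6.4).

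Let $s_j$ be the eigenvalues of $D+D'+D'D$. They satisfy $|s_j|\le C\eta$ and $\sum_js_j^2=2|h|^2+O(\eta|h|^2+\eta^2)$. Expanding
$$\log\mathbb EL_1^\lambda=\tfrac12\sum_j\{\lambda\log(1+s_j)-\log(1+\lambda s_j)\}$$
gives (6.5). For $L_2$ the formula holds without error. ∎

**Lemma 6.5.**

(a) Among arrays with $|d|\le1$ and $\max_t\|d_t\|\le\eta\le\eta_0$, the families $(P_d)$ and $(Q_d)$ are interchangeable with error $C(\eta^2+\|d\|_*^2)$.

(b) Fix $g$ with $\|g\|\le\eta_0$ and $n_g:=\lceil|g|^{-2}\rceil\le\ell/2$. Let $d^\tau_t=g\mathbf 1\{t>\tau\}$ for $1\le t\le\ell$. The families $J(g,\tau)=P_{d^\tau}$ and $Q_{d^\tau}$, $0\le\tau\le\ell$, are interchangeable with error $C\|g\|^2\log n_g$.

*Proof.* For (a), apply Lemma 6.1 to the coupling of $P_0$ and $Q_0$. Then use Cauchy–Schwarz, (6.4), and (6.5) with $\lambda=2$.

For (b), let $\mathbb E_r$ refer to the coupling of $P_{d^r}$ and $Q_{d^r}$, and let $\Lambda$ be the sum of these couplings over $0\le r\le\ell$. The densities in Lemma 6.1 are now the posterior probabilities $\pi_1(\tau)$ and $\pi_2(\tau)$ under a uniform prior. Under $\mathbb E_r$ we have $\pi_i(s)=L_i(s)/\Sigma_i$, where $L_i(s)$ is the likelihood ratio of $s$ to $r$ and $\Sigma_i=\sum_sL_i(s)$. Put $x_s=|s-r|/n_g$.

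We first bound the posterior in either experiment. Take $n_g$ locations $s$ within distance $n_g$ of $r$. The inequality between harmonic and arithmetic means gives $\pi(r)\le n_g^{-2}\sum L(s)^{-1}$, with the sum over these locations. By (6.5), $\mathbb E_r\pi(r)^q\le Cn_g^{-q}$ for $1\le q\le30$.

Let $p_s$ denote the densities of the observations. Since $p_r/p_s=\pi(r)/\pi(s)$, Hölder's inequality gives
$$\begin{aligned}\mathbb E_r\pi(s)^8&=\int(p_rp_s)^{1/4}\{p_r\pi(r)^2\}^{1/4}\{p_s\pi(s)^{30}\}^{1/4}\\&\le Cn_g^{-8}\Big(\int\sqrt{p_rp_s}\Big)^{1/2}\le Cn_g^{-8}e^{-cx_s}.\end{aligned}\tag{6.7}$$
The last step is (6.5) with $\lambda=1/2$.

Put $\chi(s)=\log\{L_1(s)/L_2(s)\}$ and $\beta=\|g\|\sqrt{\log n_g}$. By (6.3) and (6.4), $\|\chi(s)\|_{L^8}\le C\beta(1+x_s)$. Jensen's inequality gives
$$\sum_s\pi_2(s)\chi(s)\le\log(\Sigma_1/\Sigma_2)\le\sum_s\pi_1(s)\chi(s),$$
so $\|\log(\Sigma_1/\Sigma_2)\|_{L^4}\le C\beta$ by (6.7). Therefore
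$$\mathbb E_r\Big[\{\pi_1(\tau)+\pi_2(\tau)\}\log^2\frac{\pi_1(\tau)}{\pi_2(\tau)}\Big]\le C\beta^2n_g^{-1}(1+x_\tau)^2e^{-cx_\tau}.$$
The sum over $r$ is at most $C\beta^2$, and Lemma 6.1 applies. ∎

### 6.4 Localization

Replacing $\theta(u)$ by $\theta_{\lceil uT\rceil}$ changes $\mathcal G_T$ by at most $CT^{1/2-\alpha}$ in total variation. By sufficiency we may therefore use (3.1) for $\mathcal G_T$. Set
$$w=\lceil T^{1/2+3\nu}\rceil,\qquad w'=\lceil T^{1/2+14\nu}\rceil,\qquad\kappa'=T^{-1/4-4\nu},\qquad p=\lceil C_0\log T\rceil,$$
with $C_0$ large. There are at most $T^\nu$ jumps. Since $\alpha=1/2+50\nu$, the curve varies by $O(T^{-1/4-11\nu})$ over any jump-free stretch of length $O(w')$. Write $\mathrm{osc}_I=\max_{s,t\in I}\|\theta_s-\theta_t\|$.

**Lemma 6.6.** In each of $\mathcal E_T$ and $\mathcal G_T$ there are $\mathcal K$-valued estimates $\hat\theta_I$, based on the observations in $I$, with the following property. With probability at least $1-T^{-2}$, for all intervals with $|I|\ge\sqrt T$ and all $t\in I$,
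$$\|\hat\theta_I-\theta_t\|\le C(\log T)^4(|I|^{-1/2}+\mathrm{osc}_I).$$
In $\mathcal E_T$, the same event can be taken to include $\max_tX_t^2\le C\log T$.

*Proof.* We first check that (2.1) is stable. Give the state of the homogeneous recursion the norm $\sup_{k\ge0}\rho^{-k/2}|x_{t-k}|$. For a constant parameter $b\in\mathcal K$, the identity $x=e^{-b}(B)e^b(B)x$ shows that the $n$-step map has norm at most $C\rho^{-n/2}$. Fix $n$ making this at most $1/4$.

The map is Lipschitz in the parameters for the norm $\sum_k\rho^{k/2}|g_k|$, which is at most $(2M\|g\|)^{1/2}$ on $\mathcal K-\mathcal K$. So the true $n$-step map has norm at most $1/2$ on jump-free stretches, and is bounded on the others. By Assumption 4.1(b), the impulse responses decay geometrically. The covariance matrix of $X$ therefore has bounded operator norm, which also gives the bound on $\max_tX_t^2$.

Let $b$ be one of the values $\theta_t$ in $I=(t_0,t_1]$. We have
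$$X=e^{-b}(B)\{\varepsilon+(e^b-e^{\theta_\cdot})(B)X\},$$
with $\varepsilon_t$ set to zero for $t\le0$. For $t\in I$, it follows that $X_t$ is within $C(\mathrm{osc}_I+\rho^{-(t-t_0)})$ in $L^2$ of the stationary process with parameter $b$. Denote the autocovariances of that process by $R_k(b)$.

By the Hanson–Wright inequality and a union bound, the sample autocovariances on $I$ at lags $k\le p$ are within $C(\mathrm{osc}_I+\sqrt{\log T/|I|})$ of $R_k(b)$. Let $\hat\theta_I$ minimize the largest discrepancy over the compact set $\mathcal K$. On $\mathcal K$, spectral densities are bounded below and all coefficient tails are geometric. Hence
$$\|b-b'\|\le Cp^3\max_{k\le p}|R_k(b)-R_k(b')|+T^{-1},$$
which proves the claim. In $\mathcal G_T$, use the averages of coordinates $0,\dots,p$ of $Y_t$ in place of sample autocovariances. ∎

We next show that a coarse description of the jumps can be supplied for free. Randomizing a pilot estimate for this purpose is related to the noise addition of Butucea et al. (2024).

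Partition the coordinates $0,\dots,p$ into cubes of side $\kappa'/p^2$, with an independent uniform shift $U_3$. For $g\in\mathcal K$, let $\mathrm{rd}(g)$ be the point of $\mathcal K$ of least norm $|\cdot|$ whose first coordinates lie in the closure of the cube containing those of $g$. Then
$$\|\mathrm{rd}(g)-g\|\le C\kappa',\qquad\mathbb P\{\mathrm{rd}(g)\ne\mathrm{rd}(g')\}\le p^2\|g-g'\|/\kappa'.$$
The *side information* consists of $U_1,U_2,U_3$, the list of jump cells, their values $b_j^\pm=\mathrm{rd}(\theta_j^\pm)$, and $b_0^+=\mathrm{rd}(\theta(0))$.

**Lemma 6.7.** Adding the side information changes each of $\mathcal E_T$, $\mathcal G_T$ and $\mathcal H_T$ by at most $CT^{-\nu}$ in Le Cam distance.

*Proof.* It suffices to compute it from the data and the $U_i$ with error probability $CT^{-\nu}$. Except with probability $CT^\nu w/\ell\le CT^{-\nu}$,
$$\text{no jump is within }2w\text{ of a cell boundary.}\tag{6.8}$$
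Assume this and the event of Lemma 6.6. Mark $t$ if $\|\hat\theta_{(t-w,t]}-\hat\theta_{(t,t+w]}\|>\kappa/2$. On jump-free intervals these estimates have error $o(\kappa)$. So every jump larger than $\kappa$ is marked, and every marked point lies in the same cell as a jump.

For each cell with a mark, estimate $\theta_j^\pm$ from the two adjacent intervals of length $w'$. Estimate $\theta(0)$ from $(0,w']$. The errors are at most $e_T=CT^{-1/4-7\nu}(\log T)^4$. Compare the estimated jump sizes with $U_2\kappa$, and round the estimates. Averaging over $U_2$ and $U_3$, the probability of any wrong comparison or rounding is at most
$$CT^\nu e_T(\kappa^{-1}+p^2/\kappa')\le CT^{-\nu}.$$
In $\mathcal H_T$ the jump cells are given and the adjacent intervals carry white noise, so only the rounding step is needed. ∎

### 6.5 Proofs of the Theorems

**Proof of Theorem 4.1.** Add the side information, condition on the $U_i$, and assume (6.8). Each jump cell is one block. Split the other cells into $O(\sqrt T)$ *ordinary* blocks of length at most $\sqrt T$. To a block starting at $t_0+1$, assign a pilot $b$ as follows:

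- For the jump cell of $\tau_j$, take $b=b_j^-$.
- For an ordinary block, take $b=b_j^+$ if $(t_0-w,t_0]$ meets the jump cell of $\tau_j$, and $b=b_0^+$ if $t_0<w$.
- Otherwise take $b=\hat\theta_{(t_0-w,t_0]}$, computed from the time series.

Put $d_t=\theta_t-b$ and $Z_t=e^b(B)X_t$. Given the past, the passage from $X$ to $Z$ on the block is a known bijection, and
$$A_dZ=\varepsilon-y,\qquad y_t=\sum_{k\ge t-t_0}(e^{d_t})_kZ_{t-k}.$$
The conditional law of $Z$ is thus within $\frac12\sum_ty_t^2$ of $P_d$ in $H^2$. The following bounds hold whenever the past satisfies the inequalities of Lemma 6.6.

*Ordinary blocks.* Jumps outside jump cells have size at most $2\kappa$. Hence $\|d_t\|\le\eta:=C\kappa(\log T)^4$ and $|d|\le1$. Also $|y_t|\le C\eta\sqrt{\log T}/(t-t_0)$, so $\sum_ty_t^2\le C\eta^2\log T$.

In $\|d\|_*^2$, consider the constant vector and the Haar vectors that straddle a jump or the end of the block. There are $O(\log T)$ of them, and each contributes at most $\eta^2$. The others contribute at most
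$$C\sum_{2^j\le2\sqrt T}(\sqrt T/2^j)(2^j/T)^{2\alpha}\le CT^{-\alpha}\le\eta^2 .$$
The white noise block minus $b$ has law $Q_d$. By Lemma 6.5(a), the two blocks are interchangeable with error $C\eta^2\log T$.

*Jump cells.* Put $d^0_t=g^{(j)}\mathbf 1\{t>\tau_j\}$. Then $\max_t\|d_t-d^0_t\|\le C\kappa'$. By (6.8) and the geometric decay of the coefficients of $e^{g^{(j)}}$, we have $\sum_ty_t^2\le C\kappa'^2\log T$.

The matrix $A_{d^0}$ is bounded and block triangular. Its diagonal blocks are the identity and the triangular Toeplitz matrix of $e^{g^{(j)}}$, so its inverse is bounded too. Taking expectations in (6.6) therefore gives, for any array $d$ with $\max_t\|d_t-d_t^0\|\le C\kappa'$,
$$H^2(P_d,P_{d^0})+H^2(Q_d,Q_{d^0})\le C\ell\kappa'^2\le CT^{-3\nu}.\tag{6.9}$$
Since $P_{d^0}=J(g^{(j)},\tau_j-t_0)$, the bijection itself serves as the kernel.

*Assembling the blocks.* Under the true law of the series, the expected sum of all conditional errors in $H^2$ is at most
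$$C\sqrt T\,\eta^2\log T+CT^{-2\nu}+CT^{-3/2}\le CT^{-\nu}.\tag{6.10}$$

To pass from $\mathcal H_T$ to $\mathcal E_T$, generate the series block by block, computing each pilot from the part already generated. The input blocks are independent. Lemma 6.2, with $P$ the true law of the series, bounds the total variation error by $CT^{-\nu/2}$.

For the converse, compute the pilots from the input series. Given all earlier input and output, each output block has the conditional error bounded above, relative to a target law that does not depend on the past. By convexity, conditioning only on earlier output does not increase the expected error. Now apply Lemma 6.2 with $P$ the law of the output, and use (6.10) again. Lemma 6.7 removes the side information. ∎

**Proof of Theorem 4.2(a).** We may assume that $\sup V$ is small, so that every $\delta_j$ is small. By Theorem 4.1 and Lemma 6.7, it suffices to compare $\mathcal H_T$ and $\mathcal G_T$ with side information. They differ only on the jump cells, which are independent.

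On the cell of $\tau_j$, the series $\bar g=b_j^+-b_j^-$ is known, and $\|\bar g\|\asymp\delta_j$ because $\kappa'=o(\kappa)$. By (6.9), both experiments can be replaced there by those of Lemma 6.5(b) with $g=\bar g$, at a cost of $CT^{-3\nu}$ in $H^2$.

For every integer $k\ge1$ we have $\|\bar g\|\le Ck^{3/2}|\bar g|+C\rho^{-k/2}$. Taking $k$ to be a large multiple of $\log(1/\delta_j)$ gives
$$n_{\bar g}\le C\delta_j^{-2}\log^3(1/\delta_j)\le\ell/2 ,$$
where the last inequality uses $\delta_j>\kappa$. Lemma 6.5(b) thus applies, with error $C\delta_j^2\log(1/\delta_j)$. Summing over the cells gives $H^2\le CV(\theta)+CT^{-2\nu}$. ∎

**Proof of Theorem 4.2(b).** As in Brown and Zhang (1998), we add up many small differences of Bayes risks. Here one difference arises from each binary digit of each jump location.

Shrinking the class if necessary, assume that $\delta$ is at most a small constant. Let $n$ be the power of two in $(\delta^{-1/2}/2,\delta^{-1/2}]$. Let the constant coefficient of $\theta$ alternate between $0$ and $\delta$, and set the other coefficients to zero. Place the jumps independently and uniformly in $m$ windows of $n$ points, separated as in Assumption 4.1(b). After time is reversed in alternate windows, each experiment is a product of $m$ identical ones. The observations change at the jump from $N(0,1)$ to $N(0,e^{-2\delta})$ in $\mathcal E_T$, and to $N(\sqrt2\delta,1)$ in $\mathcal G_T$.

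*One digit.* Let $I$ be a dyadic interval of $k\ge2$ locations. Given $\tau\in I$, let $s_I=1$ if $\tau$ is in the left half and $s_I=-1$ otherwise. Only $k-1$ observations depend on $s_I$. Let $L^\pm$ be their densities given $s_I=\pm1$, relative to the law $\mathbb P_0$ with no change. The posterior mean of $s_I$ given $\tau\in I$ is
$$\mu_I=(L^+-L^-)/(L^++L^-).$$

One changed observation has density $1+\sqrt2\delta F_t+O_{L^2}(\delta^2)$. Here $F_t=(1-X_t^2)/\sqrt2$ in $\mathcal E_T$, and $F_t$ is standard normal in $\mathcal G_T$. Expanding products of independent factors gives
$$\tfrac12(L^+-L^-)=\sigma_kS+O_{L^2}(k\delta^2),\qquad\tfrac12(L^++L^-)=1+O_{L^2}(\sigma_k),\tag{6.11}$$
where $S=\sum_ta_tF_t$. The weights $a_t\ge0$ are proportional to $\min(t,k-t)$ and satisfy $\sum a_t^2=1$. The factor $\sigma_k\asymp\delta\sqrt k$ is the same in both experiments.

Let $N$ be standard normal and put $\varphi(x)=\mathbb E|x+1-N|$. This function is convex, $|\varphi'|\le1$, and all higher derivatives are bounded. Also $\mathbb E\varphi'''(N)<0$, since it equals twice the derivative at $0$ of the $N(-1,2)$ density. The map $(x,y)\mapsto y\varphi(x/y)=\mathbb E|x+y(1-N)|$ is Lipschitz on $y>0$. So (6.11) gives
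$$v_k:=\mathbb E[\sigma_k\varphi(\mu_I/\sigma_k)\mid\tau\in I]=\sigma_k\mathbb E_0\varphi(S)+O(k\delta^2).$$
Apply Lindeberg's replacement argument with a fourth-order remainder, and apply it once more to $\varphi'''$. This gives
$$\mathbb E_0\varphi(S)=\mathbb E\varphi(N)+\tfrac16\,\mathbb E_0F_1^3\;\mathbb E\varphi'''(N)\sum_ta_t^3+O(1/k).$$
The third moment is $-2\sqrt2$ in $\mathcal E_T$ and $0$ in $\mathcal G_T$, while $\sum a_t^3\asymp k^{-1/2}$. Hence, for a constant $k_0$,
$$v_k(\mathcal E_T)-v_k(\mathcal G_T)\ge c\delta,\qquad k_0\le k\le n.\tag{6.12}$$

*All digits.* A decision assigns a real number $x_I$ to each dyadic interval of length at least $k_0$ in each window. Its gain is
$$\mathcal U=\sum_{j=1}^m\sum_{I\ni\tau_j}\big\{\sigma_{|I|}\varphi(x_I)+\varphi'(x_I)(s_I-\sigma_{|I|}x_I)\big\}.$$
There are $K\asymp m\log(1/\delta)$ terms. By convexity, $\mathcal U\le R+R'$, where
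$$R=\sum_j\sum_{I\ni\tau_j}\sigma_{|I|}\varphi(\mu_I/\sigma_{|I|}),\qquad R'=\sum_j\sum_{I\ni\tau_j}\varphi'(x_I)(s_I-\mu_I).$$
Equality holds for $x_I=\mu_I/\sigma_{|I|}$.

Given the data and the decision, $R'$ is a sum of martingale differences as the digits are revealed from coarse to fine. So $\mathbb ER'^2\le K$. Moreover $\mathbb E(\mu_I^2\mid\tau\in I)\le\frac12\mathbb E_0|L^+-L^-|\le C\sigma_{|I|}$. Each window therefore contributes to $R$ an independent variable of bounded second moment, and $\mathrm{Var}\,R\le Cm$.

By (6.12), the means of $R$ in the two experiments differ by at least $cK\delta$. Take as loss the indicator that $\mathcal U$ falls below their midpoint. Since $K\delta^2\asymp v$, Chebyshev's inequality shows that the Bayes risk is at most $C/v$ in $\mathcal E_T$ and at least $1-C/v$ in $\mathcal G_T$. The distance $\Delta_m$ between the $m$-fold products thus satisfies $\Delta_m\ge1-C/v$.

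This bound on products holds for every $m$, and $\Delta_{rm}\le r\Delta_m$. Choosing $r=\lceil2C/v\rceil$ gives $\Delta_m\ge1/(2r)\ge c\min(v,1)$. ∎

**Proof of Theorem 4.3.** Let $N=\lfloor\sqrt T\rfloor$ and $k=\lfloor(1+\delta/3)\delta^{-2}\log N\rfloor$. Choose one of $N$ disjoint intervals of length $k$ uniformly at random. Set the constant coefficient of $\theta$ equal to $\delta$ on it, and set everything else to zero. The task is to name the interval.

Let $L$ be the likelihood ratio of the true interval against no change. Per observation, the mean of $\log L$ is $\delta^2$ in $\mathcal G_T$, and $(e^{-2\delta}-1+2\delta)/2=\delta^2-\frac23\delta^3+O(\delta^4)$ in $\mathcal E_T$. The two means of $\log L$ are therefore $\log N\pm(\frac13+o(1))\delta\log N$. Both variances are $O(\log N)$.

Put $x=\frac16\delta\log N$, so that $x^2/\log N\to\infty$. Selecting an interval whose likelihood ratio exceeds $Ne^x$ succeeds with probability at least $\mathbb P(L>Ne^x)-e^{-x}$. This tends to one in $\mathcal G_T$. By a change of measure, any rule succeeds with probability at most $\mathbb P(L>Ne^{-x})+e^{-x}$. This tends to zero in $\mathcal E_T$. ∎
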